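\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\usepackage{marginnote}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\bf R}}
\def\rr{{\bf r}}
\def\G{{\cal G}}
\def\vol{\mathop{\rm vol}\nolimits}
\def\head#1{\medskip\noindent\textbf{#1\enspace}}

\title{\bf Motion Invariance Determines\\ Nondegenerate Invertible Convolutional Networks,\\ Layer by Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a deep convolutional network be learned just by asking that its features
do not change along motion? We study frames rendered by an invertible
convolutional network with stride one, a constant number of channels, two
invertible corner taps per filter, and no linear channel. The agent sees
unlabelled pairs of frames in which its eye tracks one patch. The rest of the
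scene may move in any way, provided that a few of its pixels cannot be
predicted from the others. We prove that, at any depth and for arbitrary
homeomorphic nonlinearities, motion invariance on the patch has only one
solution among networks of the same size, up to linear changes of channels.
When the inverse nonlinearities are polynomials of bounded degree, greedy
layerwise least squares finds this solution. It needs time and bits of
precision polynomial in the depth, the width, the retina size and the logarithm
of a condition number. If one-way functions exist, there are environments of
this kind in which no polynomial-time learner predicts a feature noticeably
better than chance from independent frames, even when every training pixel is
labelled.
\end{abstract}

\section{Introduction}
An animal receives very few labels, but it follows moving surfaces all day
long. Betti and Gori~\cite{BG} proposed that this experience is enough to build
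a visual system. In their theory the features of a pixel must be preserved
along its trajectory, a constraint that is linear in the filters of one layer.
They suggested obtaining a deep network by imposing it on one layer after
another, and they conjectured that vision could not be acquired in a world of
shuffled frames. Their analysis, continued in~\cite{BGM}, concerns the
equations that the filters obey. It does not say whether the resulting filters
are the right ones.

\marginnote{Why should a greedy layer be right?}
There is reason for doubt. The invariant quantities may lie a hundred
nonlinear layers away from the retina. A layer trained in isolation knows
nothing of the others, and whatever invariants it finds might be useless to
them. In this paper we show that, for invertible convolutional environments,
this does not happen. A single layer does have exact invariants, and {\em every}
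one of them displays the true nonlinearity, up to a linear combination, at the
corner of its support. The true filter can be read in the same way. The deep
problem therefore splits into a sequence of linear ones.

Learning from temporal coherence goes back to F\"oldi\'ak~\cite{Fo}.
Hierarchical slow feature analysis~\cite{WS} already trains polynomially
expanded layers greedily, and related layerwise methods work well in
practice~\cite{LOV,YCS}. Several theories identify latent variables from time
series~\cite{SZW,HM,MZ} or from pairs of observations that share some of
them~\cite{Lo,vK,AHB}. They allow more general renderers than we do, but they
describe the global optimum of a nonconvex or infinite-dimensional problem
and give no polynomial-time way to reach it. Layerwise algorithms with
guarantees are known for random sparse networks~\cite{ABGM}, for labelled
hierarchies of disjoint patches~\cite{MS}, and for sparse generators whose
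intermediate resolutions are observed~\cite{AL}.

The closest work in method is that of Lyu and Fu~\cite{LF20,LF22} on
post-nonlinear mixtures~\cite{TJ}. They remove {\em one} layer of channelwise
nonlinearities by showing that an additive functional equation has only affine
solutions, and they solve the resulting nonconvex problem by block coordinate
descent. Finding one linear filter from a null space is classical in blind
channel identification~\cite{XLTK}. We use both ideas. The new ingredient is a
property of receptive fields that isolates one unknown function in the
equation, however many nonlinear layers lie behind it. To our knowledge, it
gives the first polynomial-time recovery from unlabelled frames of a
convolutional network with unbounded depth, overlapping filters, non-random
weights and dependent latent pixels.

That temporal order can ease computation is known for supervised learning from
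random walks~\cite{BMOS}. Our lower bound uses the classical link between
pseudorandom functions and learning~\cite{Va,GGM}. Here the agent that succeeds
receives no labels, while the agent that fails receives all of them.

\section{Driving principles and main results}
The retina is $X=\{-n,\dots,n\}^2$, in eye-centred coordinates. A {\em field}
is a map $X\to\R^m$, extended by zero outside $X$. We order pixels
componentwise, write $[k]=\{0,\dots,k\}^2$, fix an integer $r\ge1$, and put
$\rr=(r,r)$. A filter $W$, with $m\times m$ taps $W[a]$, acts by
\[
 (Wu)(x)=\sum_{a\in[r]}W[a]\,u(x-a),\qquad x\in X .
\]
A {\em network} of depth $L$, with $Lr\le n$, renders a field of features $z$
into a frame $C$:
\begin{equation}
 h_0=z,\qquad y_\ell=W_\ell h_{\ell-1},\qquad
 h_\ell(x)=\sigma_\ell(y_\ell(x)),\qquad C=h_L .
\end{equation}
Each $\sigma_\ell$ is a homeomorphism of $\R^m$ that fixes $0$, and
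$W_\ell[0]=I$. Any invertible tap $W_\ell[0]$ can be brought to this form by
absorbing it into the preceding nonlinearity, or into $z$. In lexicographic
order $W_\ell$ is block unitriangular, hence invertible. With
$\psi_\ell=\sigma_\ell^{-1}$, the features of a frame are thus computed by the
convolutional layers
\[
 h_{\ell-1}=W_\ell^{-1}\psi_\ell(h_\ell),
\]
whose filters extend over the retina, as in~\cite{BG}. The agent knows $m,r,L$
and must learn these layers.

Given invertible matrices $T_1,\dots,T_L$, and $T_{L+1}=I$, the network with
taps $T_\ell W_\ell[a]T_\ell^{-1}$ and maps
$T_\ell\circ\psi_\ell\circ T_{\ell+1}^{-1}$ is called {\em equivalent} to the
given one. Its features are $T_1z(x)$. If the $\psi_\ell$ are diffeomorphisms,
exactly one equivalent network is {\em normalized}, meaning that
$D\psi_\ell(0)=I$ for all $\ell$.

The theory rests on three principles.
\begin{itemize}
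\item {\em Motion invariance on a tracked patch}\\
While the eye pursues a translating surface, the velocity $v$ vanishes on it,
and the constraint $\partial_tz+v\cdot\nabla z=0$ of~\cite{BG} says that its
features stay constant. An {\em episode} is a pair of fields $(z,z')$ with
\begin{equation}\label{still}
 z'=z\quad\hbox{on}\quad S=[Lr]\setminus\{0\}.
\end{equation}
The agent sees only the two frames $(C,C')$. It is given no optical flow. Since
$S$ contains no complete receptive field, every pixel of the frame may change.

\item {\em Unpredictability of the scene}\\
Put $p_j=j\rr$ for $0\le j\le L$. Let $\G_j$ be the $\sigma$-field generated by
$(z(x))_{x\ne p_j}$ and $(z'(x))_{x\notin S}$. A law of episodes is {\em full}
if, for every $j$, the conditional law of $z(p_j)$ given $\G_j$ almost surely
has support $\R^m$. It is {\em diffuse} if these conditional laws almost surely
have densities. For $j=0$ one may think of a background pixel that is about to
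disappear behind the tracked surface. If $z$ and $(z'(x))_{x\notin S}$ have a
positive joint density, the law is both full and diffuse. Pixels need not be
independent.

\item {\em Nondegeneracy of the layers}\\
A network is {\em nondegenerate} if, for every $\ell$, the tap $W_\ell[\rr]$ is
invertible and the function $\nu\cdot\sigma_\ell$ is affine only for $\nu=0$.
Almost every filter meets the first condition. The second holds for channelwise
non-affine homeomorphisms, such as the leaky ReLU, composed with any invertible
channel mixings. Some such conditions are needed: scalar filters commute across
a linear layer, and nonlinearities merge across the filter $W=I$.
\end{itemize}

\marginnote{One solution.}
\begin{theorem}\label{unique}
Let a nondegenerate network render episodes with a full law. Suppose that a
second network with the same $m,r,L$ extracts from $C$ and $C'$ features that
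almost surely agree on $S$. Then the two networks are equivalent.
\end{theorem}

The proof yields a layerwise rule, described in Section~\ref{action}, that only
solves linear systems. In the next two theorems the agent receives $M$
episodes. These include $N$ independent draws from a diffuse law. The others
are arbitrary episodes, and the agent is not told which are which.

\begin{theorem}\label{exact}
Let $V$ be a known $d$-dimensional space of real-analytic functions on $\R^m$.
Suppose that the network is nondegenerate and normalized, and that every
$\psi_\ell$ is an analytic diffeomorphism with coordinates in $V$. If
$N\ge d|X|$, then with probability one the layerwise rule returns every
$W_\ell$ and $\psi_\ell$ exactly. It uses ${\rm poly}(d,|X|,M)$ exact arithmetic
operations and evaluations of a basis of $V$ and of its gradient at $0$.
\end{theorem}

For polynomial nonlinearities we do not need exact arithmetic. Let $V$ consist
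of the polynomials of degree at most $D$, so that $d=\binom{m+D}{D}$. This space
is preserved by every channel mixing. For a vector, matrix, field or
polynomial, $|\cdot|$ denotes the largest absolute value of an entry or
coefficient. A {\em condition bound} is an integer $K\ge\max(M,|X|)$ such that,
for every $\ell$:
\begin{itemize}
\item[(K1)] $|W_\ell|$, $|W_\ell^{-1}|$, $|W_\ell[\rr]^{-1}|$ and $|\psi_\ell|$
are at most $K$;
\item[(K2)] $|\det D\psi_\ell|\ge K^{-m}$ everywhere, and
$|\nu\cdot(\psi_\ell-{\rm id})|\ge|\nu|/K$ for all $\nu\in\R^m$;
\item[(K3)] all fields $y_\ell,h_\ell,z$ of both frames are bounded by $K$, in
the given episodes and almost surely under the diffuse law, and the conditional
densities of that law are at most $K^m$.
\end{itemize}

\marginnote{Polynomial time at any depth.}
\begin{theorem}\label{robust}
There is a polynomial $P=P(d,L,r)$ with the following property. Let the network
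be normalized, let every $\psi_\ell$ be a polynomial diffeomorphism of degree at
most $D$, and let a condition bound $K$ be known. Let
$\varepsilon,\gamma\in(0,1)$ and $N\ge8d|X|\lceil\log_2(2L/\gamma)\rceil$.
Suppose that frames are observed with arbitrary errors of size at most
$\eta=\varepsilon K^{-P}$. Then, with probability at least $1-\gamma$, layerwise
least squares recovers all taps and coefficients within $\varepsilon$. The
learned layers compute $z$ within $\varepsilon$ from every frame whose fields
are bounded by $K$, observed with the same accuracy. The number of bit
operations is ${\rm poly}(d,|X|,M,\log K,\log(1/\varepsilon))$.
\end{theorem}

For fixed $D$ this is polynomial in the depth, the width and the retina size,
even when $K$ is exponentially large.

\begin{theorem}\label{shuffle}
Suppose that one-way functions exist. For every $k$ there are networks and laws
of episodes, indexed by keys $s\in\{0,1\}^k$, with $r=1$, $D=18$ and $m,L,n,K$
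polynomial in $k$, that have the following properties. Label the pixel $x$ by
whether $z_m(x)>1/2$.
\begin{enumerate}
\item[(a)] From polynomially many unlabelled episodes, given to polynomially
many bits, the learner of Theorem~\ref{robust} labels every pixel of every
frame of the environment correctly, with probability at least $0.99$.
\item[(b)] Each single frame has independent pixels, and its law does not
depend on $s$.
\item[(c)] Let $s$ be uniform. A polynomial-time algorithm that receives
independent frames, at any polynomial precision and with all their pixels
labelled, predicts the label of pixel $0$ in a new frame with probability at
most $1/2+k^{-\omega(1)}$.
\end{enumerate}
\end{theorem}

Within this model, the theorems answer three of the ten questions of~\cite{BG},
whose numbering we keep.
\begin{enumerate}
\item[$Q1$] {\em Can motion replace supervision?} It determines every hidden
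layer (Theorem~\ref{unique}).
\item[$Q3$] {\em Does shuffling the frames make vision harder?} It can turn a
polynomial-time problem into an intractable one (Theorem~\ref{shuffle}).
\item[$Q6$] {\em What do receptive fields and hierarchy contribute?} The corners
of receptive fields make greedy training exact (Theorems~\ref{exact}
and~\ref{robust}).
\end{enumerate}

\section{Visual constraints}
Primes denote the fields of the second frame. We will repeatedly use the fact
that $y_\ell(x)$ and $h_\ell(x)$ depend on $z$ only through its values on
$x-[\ell r]$. For $1\le\ell\le L$ put
\[
 Q_\ell=\{x\in X: x\le p_\ell\},\qquad
 \Omega_\ell=\{p_{\ell-1}+a: a\in[r],\ a\ne0\}.
\]
For a family $f=(f_x)_{x\in X}$ of real functions on $\R^m$ and $0\le\ell\le L$,
put
\[
 \Delta_\ell f=\sum_{x\in X}\bigl[f_x(h'_\ell(x))-f_x(h_\ell(x))\bigr].
\]
This is the change, during an episode, of one neuron that reads the field
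$h_\ell$. We say that $f$ {\em ends at} $p$ if $f_x=0$ whenever $x\ge p$ and
$x\ne p$.

\head{Invariants of one layer.}
The receptive field of $h_{\ell-1}(p_{\ell-1}+a)$ is $a+[(\ell-1)r]$. For
$a\in[r]\setminus\{0\}$ it lies in $S$, so that
\begin{equation}\label{window}
 h'_{\ell-1}=h_{\ell-1}\quad\hbox{on }\Omega_\ell .
\end{equation}
Let $\mu$ be a field supported in $Q_\ell$, and let $\nu=W_\ell^\top\mu$, that
is, $\nu(q)=\sum_aW_\ell[a]^\top\mu(q+a)$. Then $\nu$ is also supported in
$Q_\ell$, and~\eqref{window} gives
\begin{equation}\label{adjoint}
 \langle\mu,y'_\ell-y_\ell\rangle
 =\sum_{q\in Q_\ell\setminus\Omega_\ell}
 \nu(q)\cdot\bigl(h'_{\ell-1}(q)-h_{\ell-1}(q)\bigr).
\end{equation}
The right side is $\Delta_{\ell-1}f$ for a family of linear functions that ends
at $p_{\ell-1}$.

\begin{lemma}\label{exist}
In any network, arbitrary values on $\Omega_\ell$ extend to a field $\mu$,
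supported in $Q_\ell$, such that $W_\ell^\top\mu$ vanishes outside
$\Omega_\ell$. This field satisfies $\langle\mu,y'_\ell-y_\ell\rangle=0$ in
every episode. Equivalently, $\Delta_\ell f=0$ for $f_x=\mu(x)\cdot\psi_\ell$.
\end{lemma}
\begin{proof}
On $Q_\ell\setminus\Omega_\ell$, in decreasing lexicographic order, set
$\mu(q)=-\sum_{a\ne0}W_\ell[a]^\top\mu(q+a)$. Then apply~\eqref{adjoint}.
\end{proof}

\head{The corner of a receptive field.}
\marginnote{Opposite corners meet only in the last sum.}
We now show that all invariants have this form at the corner $p_\ell$. The two
opposite corners of a receptive field reach its neuron along disjoint paths,
which are merely added in the final convolution. For $g\colon\R^m\to\R$ write
\[
 \Phi_g(y,\tilde y,\delta)=g(y+\delta)-g(y)-g(\tilde y+\delta)+g(\tilde y).
\]

\begin{lemma}\label{corner}
Let the network be nondegenerate and let $1\le\ell\le L$. There is a random
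triple $(y,\tilde y,\delta)$ such that, for every measurable family $f$ ending at
$p_\ell$ and every $\zeta\ge0$,
\begin{equation}\label{square}
 \Pr\bigl(|\Phi_g(y,\tilde y,\delta)|\le2\zeta\bigr)\ge
 \Pr\bigl(|\Delta_\ell f|\le\zeta\bigr)^2,\qquad g=f_{p_\ell}\circ\sigma_\ell .
\end{equation}
If the law of episodes is full, the triple has support $\R^{3m}$. If the law is
diffuse and the $\sigma_j$ are diffeomorphisms, the triple has a density.
\end{lemma}
\begin{proof}
Write $p=p_\ell$, and let $\omega$ be the restriction of $z$ to
$[\ell r]\setminus\{0,p\}$. In the sum
$y_\ell(p)=\sum_aW_\ell[a]h_{\ell-1}(p-a)$, the term $a$ has receptive field
$\rr-a+[(\ell-1)r]$. This set contains $0$ only for $a=\rr$, and it contains $p$
only for $a=0$. Separating the term $a=\rr$ from the others gives
\begin{equation}\label{split}
 y_\ell(p)=\alpha_\omega(z(0))+\beta_\omega(z(p)).
\end{equation}
For $1\le j\le\ell$, the vector $y_j(p_j)$ equals
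$W_j[\rr]h_{j-1}(p_{j-1})$ plus terms free of $z(0)$. Likewise $y_j(p)$ equals
$h_{j-1}(p)$ plus terms free of $z(p)$. Hence $\alpha_\omega$ is a composition of
translations, of $W_1[\rr],\dots,W_\ell[\rr]$ and of
$\sigma_1,\dots,\sigma_{\ell-1}$, while $\beta_\omega$ is a composition of
translations and of $\sigma_1,\dots,\sigma_{\ell-1}$. Both are homeomorphisms of
$\R^m$.

Put $y=y_\ell(p)$. By~\eqref{still} and~\eqref{split},
\[
 y'_\ell(p)=y+\delta,\qquad
 \delta=\alpha_\omega(z'(0))-\alpha_\omega(z(0)).
\]
Only pixels $x\ge p$ have $p$ in their receptive field. Since $f$ ends at $p$,
\[
 \Delta_\ell f=g(y+\delta)-g(y)+\Gamma ,
\]
where both $\delta$ and $\Gamma$ are $\G_\ell$-measurable. Redraw the common
value $z(p)=z'(p)$ from its conditional law given $\G_\ell$, conditionally
independently of the first draw, and let $\tilde y$ be the new value of $y$.
The old and the new value of $\Delta_\ell f$ differ by
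$\Phi_g(y,\tilde y,\delta)$. Both lie in $[-\zeta,\zeta]$ with probability
${\bf E}\bigl[\Pr(|\Delta_\ell f|\le\zeta\mid\G_\ell)^2\bigr]$, so Jensen's
inequality gives~\eqref{square}.

Given $\G_0$, the vector $\delta$ is a homeomorphic image of $z(0)$. Given
$\G_\ell$, it is fixed, and $y,\tilde y$ are independent homeomorphic images of
copies of $z(p)$. Homeomorphisms preserve full support and diffeomorphisms
preserve absolute continuity, which proves the last two assertions.
\end{proof}

\begin{lemma}\label{rigid}
Let the network be nondegenerate, and read ``vanishes'' in either of two ways:
\begin{enumerate}
\item[(i)] almost surely, when the law is full and the $f_x$ are continuous;
\item[(ii)] with positive probability, when the law is diffuse, the $\sigma_j$
are analytic diffeomorphisms and the $f_x$ are analytic.
\end{enumerate}
Then, for $1\le\ell\le L$:
\begin{enumerate}
\item[(a)] If $f$ ends at $p_\ell$ and $\Delta_\ell f$ vanishes, then
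$f_{p_\ell}\circ\sigma_\ell$ is affine.
\item[(b)] If $\mu$ is supported in $Q_\ell$ and
$\langle\mu,y'_\ell-y_\ell\rangle$ vanishes, then
$\sum_aW_\ell[a]^\top\mu(p_{\ell-1}+a)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{corner} with $\zeta=0$. In case (i) the continuous function
$\Phi_g$ is zero on a dense set. In case (ii) the analytic function $\Phi_g$ is
zero on a set of positive volume. In both cases $\Phi_g\equiv0$. Taking
$\tilde y=0$ shows that $g-g(0)$ is additive and continuous, hence linear. This
proves (a).

In (b) we must show that $\nu(p_{\ell-1})=0$. For $\ell\ge2$, apply (a) at level
$\ell-1$ to~\eqref{adjoint}. It shows that
$\nu(p_{\ell-1})\cdot\sigma_{\ell-1}$ is affine, and nondegeneracy gives the
claim. For $\ell=1$, the right side of~\eqref{adjoint} is $-\nu(0)\cdot z(0)$
plus a $\G_0$-measurable term. If $\nu(0)\ne0$, its vanishing confines $z(0)$ to
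a $\G_0$-measurable hyperplane, which is impossible in both cases.
\end{proof}

\head{Proof of Theorem~\ref{unique}.}
Mark the second network with hats. Suppose that
$\hat h_\ell=T_{\ell+1}h_\ell$ for every frame, as is true for $\ell=L$. The
features of the second network form episodes almost surely, so
Lemma~\ref{exist} applies to it.

First prescribe $\mu(p_\ell)=e_i$, the $i$-th unit vector. We obtain a family
$f_x=\mu(x)\cdot(\hat\psi_\ell\circ T_{\ell+1})$ with $\Delta_\ell f=0$ almost
surely. By Lemma~\ref{rigid}(a), each coordinate of
$\hat\psi_\ell\circ T_{\ell+1}\circ\sigma_\ell$ is affine. This map is a
bijection that fixes $0$, so it is an invertible matrix $T_\ell$. Hence
$\hat y_\ell=T_\ell y_\ell$.

Next prescribe $e_i$ at $p_{\ell-1}+a$ and zero on the rest of $\Omega_\ell$.
The extension has $\mu(p_{\ell-1})=-\hat W_\ell[a]^\top e_i$. Applying
Lemma~\ref{rigid}(b) to the field $T_\ell^\top\mu$ gives
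\[
 -T_\ell^\top\hat W_\ell[a]^\top e_i+W_\ell[a]^\top T_\ell^\top e_i=0 .
\]
Thus $\hat W_\ell[a]=T_\ell W_\ell[a]T_\ell^{-1}$ for all $a$, and
$\hat h_{\ell-1}=T_\ell h_{\ell-1}$. The theorem follows by downward induction.
\qed

\section{Cognitive action of a single layer}\label{action}
\head{The layerwise rule.}
Start from the observed fields $h_L,h'_L$. For $\ell=L,\dots,1$ perform two
stages.
\begin{itemize}
\item {\em Nonlinearity.} For each $i$, find functions $f_x\in V$,
$x\in Q_\ell$, with $f_{p_\ell}(0)=0$ and $\nabla f_{p_\ell}(0)=e_i$, such that
$\Delta_\ell f=0$ in all $M$ episodes. Return $f_{p_\ell}$ as the $i$-th
coordinate of $\psi_\ell$. Then compute $y_\ell$ and $y'_\ell$.
\item {\em Filter.} For each $i$ and each $a\in[r]\setminus\{0\}$, find $\mu$ on
$Q_\ell$, equal to $e_i$ at $p_{\ell-1}+a$ and to zero on the rest of
$\Omega_\ell$, such that $\langle\mu,y'_\ell-y_\ell\rangle=0$ in all $M$
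episodes. Return $-\mu(p_{\ell-1})$ as the $i$-th row of $W_\ell[a]$. Then
compute $h_{\ell-1}$ and $h'_{\ell-1}$.
\end{itemize}
In either stage the unknown is a vector $w$ with at most $d|X|$ coordinates.
(Here $d\ge m$, because $V$ contains the coordinates of $\psi_\ell$.) It obeys a
linear normalization, and episode $j$ imposes one equation
$\langle w,\xi_j\rangle=0$. We always write $\xi_j$ for the data vector formed
from the {\em true} fields, and $\xi$ for that of a new episode from the diffuse
law.

\head{Proof of Theorem~\ref{exact}.}
Fix a stage, and let $\xi_1,\dots,\xi_N$ come from the independent draws. Almost
surely, their span contains $\xi$ with positive probability. Indeed, if it has
probability zero, then so do the spans of all initial segments. Each new draw
then almost surely increases the dimension, so the $N$ vectors span the whole
space, a contradiction.

Suppose that the earlier stages were exact. The system of the present stage is
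solvable by Lemma~\ref{exist}. Every solution is orthogonal to the above span,
so $\Pr(\langle w,\xi\rangle=0)>0$, and case (ii) of Lemma~\ref{rigid} applies.
In a nonlinearity stage $f_{p_\ell}$ is therefore an affine function of
$\psi_\ell$, and the normalization makes it the $i$-th coordinate. In a filter
stage $\mu(p_{\ell-1})+W_\ell[a]^\top e_i=0$. So this stage is exact too. Since
$Lr\le n$, there are polynomially many linear systems, all of polynomial size.
\qed

\head{Motion and parsimony.}
\marginnote{A quadratic action.}
With inexact frames, a stage only has approximations $\hat\xi_j$ of its data
vectors. It then minimizes, under the same normalization,
\begin{equation}\label{A}
 {\cal A}(w)=\sum_{j=1}^M\langle w,\hat\xi_j\rangle^2+\lambda^2\|w\|_2^2 .
\end{equation}
These are the motion term and the simplest parsimony term of the cognitive
action of~\cite{BG}, with attention fixed on one pixel. The normalization takes
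the place of the information term. Polynomials are written in the monomial
basis.

Assume now the hypotheses of Theorem~\ref{robust}. They imply nondegeneracy: if
$\nu\cdot\sigma_\ell$ is affine, normalization gives
$\nu\cdot(\psi_\ell-{\rm id})=0$, so $\nu=0$ by (K2). We write $u\lesssim v$ when
$u\le K^{P'}v$ for a universal polynomial $P'(d,L,r)$. Factors polynomial in
$m$, $D$, $M$ and $|X|$ are absorbed by this notation. The following stable
form of Lemma~\ref{rigid} is proved in Appendix~\ref{stability}.

\begin{lemma}\label{stable}
Let $1\le\ell\le L$ and $\zeta\ge0$.
\begin{enumerate}
\item[(a)] If $f$ ends at $p=p_\ell$, $f_p\in V$ and
$\Pr(|\Delta_\ell f|\le\zeta)\ge1/2$, then
\[
 \bigl|f_p-f_p(0)-\nabla f_p(0)\cdot\psi_\ell\bigr|\lesssim\zeta .
\]
\item[(b)] If $\mu$ is supported in $Q_\ell$ and
$\Pr(|\langle\mu,y'_\ell-y_\ell\rangle|\le\zeta)\ge1/2$, then
\[
 \Bigl|\sum_aW_\ell[a]^\top\mu(p_{\ell-1}+a)\Bigr|\lesssim\zeta .
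\]
\end{enumerate}
\end{lemma}

It matters that these bounds are linear in $\zeta$. A bound of order
$\sqrt\zeta$ would double the required number of bits at every stage. To pass
from the sample to the law we use a standard leverage-score argument.

\begin{lemma}\label{sample}
Let $\xi,\xi_1,\dots,\xi_N$ be independent and identically distributed in
$\R^b$, let $\lambda>0$, and let $N\ge8bk$ for an integer $k$. With probability
at least $1-2^{-k}$ over the sample, every $w\in\R^b$ satisfies
\[
 \Pr_\xi\Bigl(\langle w,\xi\rangle^2\le
 \sum_{j\le N}\langle w,\xi_j\rangle^2+\lambda^2\|w\|_2^2\Bigr)\ge\frac12 .
\]
\end{lemma}
\begin{proof}
The conclusion persists when vectors are added to the sample. By splitting the
sample into $k$ independent groups, it suffices to treat $k=1$ and $N=8b$. Put
$B=\lambda^2I+\sum_j\xi_j\xi_j^\top$ and $u=\xi^\top B^{-1}\xi$. The $N+1$
numbers $v^\top(B+\xi\xi^\top)^{-1}v$, for $v=\xi,\xi_1,\dots,\xi_N$, are
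exchangeable and sum to at most $b$. The first equals $u/(1+u)$. Hence
$\Pr(u>1)\le2b/(N+1)<1/4$. By Markov's inequality, $\Pr_\xi(u\le1)\ge1/2$ with
probability at least $1/2$. Finally
$\langle w,\xi\rangle^2\le u\,w^\top Bw$ by Cauchy--Schwarz.
\end{proof}

\head{Proof of Theorem~\ref{robust}.}
Let $\kappa=K^{P_0}$, with $P_0$ a sufficiently large universal polynomial, and
put $P=(2L+1)P_0$. Number the stages by $t=0,\dots,2L-1$. Stage $t$ uses
$\lambda=\kappa^t\eta\le1/\kappa$ in~\eqref{A}, and rounds the parameters and
fields that it computes to accuracy $\eta$. The values of $\lambda$ and the true
vectors $\xi_j$ do not depend on the computation. So, with probability at least
$1-\gamma$, the conclusion of Lemma~\ref{sample} holds at all $2L$ stages. We
show that on this event a stage whose input fields have error at most $\lambda$
produces outputs with error at most $\kappa\lambda$.

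By (K3), $|\hat\xi_j-\xi_j|\lesssim\lambda$. Apply Lemma~\ref{exist} with one
prescribed unit vector and the other prescribed values zero. On $\Omega_\ell$
the field $\nu=W_\ell^\top\mu$ depends only on the prescribed values, and
elsewhere it is zero. So $|\nu|\le K$, and $|\mu|\lesssim1$ by (K1). In either
kind of stage this provides a normalized vector $w^*$ with $|w^*|\lesssim1$ and
$\langle w^*,\xi_j\rangle=0$ for all $j$. The minimizer $\hat w$ therefore has
${\cal A}(\hat w)\le{\cal A}(w^*)\lesssim\lambda^2$. It follows that
\[
 \|\hat w\|_2\lesssim1,\qquad
 |\langle\hat w,\hat\xi_j\rangle|\lesssim\lambda,\qquad
 |\langle\hat w,\xi_j\rangle|\lesssim\lambda .
\]
By Lemma~\ref{sample}, $\Pr_\xi(|\langle\hat w,\xi\rangle|\le\zeta)\ge1/2$ for
some $\zeta\lesssim\lambda$. Lemma~\ref{stable} and the normalization now give
$|\hat\psi_\ell-\psi_\ell|\lesssim\lambda$ in a nonlinearity stage, and
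$|\hat W_\ell-W_\ell|\lesssim\lambda$ in a filter stage.

In the first case $|\hat\psi_\ell(\hat h_\ell)-y_\ell|\lesssim\lambda$, because
the fields are bounded. In the second, since $\lambda\le1/\kappa$, a Neumann
series gives $|\hat W_\ell^{-1}|\lesssim1$, and so
$|\hat W_\ell^{-1}\hat y_\ell-h_{\ell-1}|\lesssim\lambda$. These two estimates
hold for every frame with fields bounded by $K$, whether or not it belongs to
the sample. None of the implied factors depends on $\kappa$, so a suitable
$P_0$ closes the induction. The final error is at most
$\kappa^{2L}\eta\le\varepsilon$. Each minimization and each deconvolution is a
rational linear system of polynomial dimension and bit length. \qed

\section{A world of shuffled frames}
We now prove Theorem~\ref{shuffle}. The environment is a random-dot display
whose features evaluate a pseudorandom function at every pixel. By
\cite{HILL,GGM}, one-way functions yield polynomial-time computable functions
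$\phi_s\colon\{0,1\}^k\to\{0,1\}$ such that, for uniform $s\in\{0,1\}^k$, no
polynomial-time oracle algorithm distinguishes $\phi_s$ from a random function
with non-negligible advantage.

\head{The network.}
Compute $\phi_s$ by a circuit of $L={\rm poly}(k)$ AND and XOR gates with one
constant input $1$, padded so that $L$ does not depend on $s$. Use $m=k+1+L$
channels, one for each input and each gate, in topological order and with the
output last. Let $c(u)=3u^2-2u^3$, and represent the two kinds of gate by
\[
 c(u)c(v)\qquad\hbox{and}\qquad c(u)+c(v)-2c(u)c(v).
\]
These polynomials are correct on Boolean inputs, and they vanish with their
gradients at $0$. Within $1/50$ of $0$ or $1$ we have $|c'|<1/8$. Both are
therefore $1/2$-Lipschitz, for the maximum norm, within $1/50$ of any Boolean
point.

The gate of channel $j$, with polynomial $G_j$ and inputs $i,i'<j$, defines the
volume-preserving bijection $\Theta_j(h)=h+G_j(h_i,h_{i'})e_j$ of $\R^m$. For a
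small $t>0$ let $\chi(h)_i=h_i+th_i^3$. Take $\psi_L,\dots,\psi_1$ to be the
maps $\Theta_j\circ\chi$, in the order of the gates. Let $r=1$ and $n=L$. Every
filter has $W[0]=I$, $W[\rr]=tI$ and no other nonzero tap.

Each $\psi_\ell$ is a normalized polynomial diffeomorphism of degree at most
$18$, with bounded coefficients and Jacobian determinant at least $1$. In
$\nu\cdot(\Theta_j\circ\chi-{\rm id})$, the coefficient of $h_j^3$ is $t\nu_j$,
and that of any other $h_l^3$ is $t\nu_l+O(|\nu_j|)$. Also $|W^{-1}|\le1$. So
(K1) and (K2) hold once $K$ exceeds a constant times $t^{-2}$.

\head{The environment.}
Let $Z_\vartheta$ be the union of the cubes
$(b,1,0,\dots,0)+[-\vartheta,\vartheta]^m$ over $b\in\{0,1\}^k$. Put
\[
 \vartheta=\frac1{200},\qquad
 \vartheta'=\vartheta\Bigl(1-\frac1{4m|X|}\Bigr).
\]
Let $\pi$ be the uniform law on frames in $Z_\vartheta^X$, and write $b(x)$ for
the string displayed at pixel $x$. Let $\Theta$ be the composition of all the
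gate maps. Let $\pi_0$ be the law of the frame rendered from features that are
independent across pixels and uniform on $\Theta(Z_{\vartheta'})$.
Appendix~\ref{circuit} proves the following.

\begin{lemma}\label{perturb}
For a suitable $t=1/{\rm poly}(k)$, every frame in $Z_\vartheta^X$ has all its
fields bounded by $2$ and satisfies $|z_m(x)-\phi_s(b(x))|\le1/50$ for all $x$.
Moreover $\pi_0\le2\pi$.
\end{lemma}

An episode is of one of two kinds, each with probability $1/2$.
\begin{itemize}
\item {\em Pursuit.} The pixels of $z$ are independent and uniform on
$\Theta(Z_{\vartheta'})$. The patch $S$ stays still and the background slides
behind it. Precisely, for $x\notin S$ we set $z'(x)=z(x-(1,0))$ when
$x-(1,0)\in X\setminus S$, and otherwise we draw $z'(x)$ afresh.
\item {\em Rest.} The frame $C=C'$ is drawn from the probability law
$2\pi-\pi_0$.
\end{itemize}

\head{Proof of Theorem~\ref{shuffle}.}
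In a pursuit $z'$ has the same law as $z$. So either frame of an episode has law
$\frac12\pi_0+\frac12(2\pi-\pi_0)=\pi$, which proves (b).

In a pursuit $z(0)$ is hidden, since $(1,0)\in S$, and no value on $S$ is copied
outside $S$. Thus each $z(p_j)$ is independent of $\G_j$, with density at most
$(2\vartheta')^{-m}\le200^m$. The law of pursuits is therefore diffuse, and a
polynomial condition bound exists. Apply Theorem~\ref{robust} with
$\varepsilon=1/4$, $\gamma=1/200$ and $M=4N$. Fewer than $N$ pursuits occur with
probability at most $e^{-N/2}<1/200$. Together with Lemma~\ref{perturb}, this
proves (a).

By Lemma~\ref{perturb}, the label of $x$ is $\phi_s(b(x))$. An algorithm with an
oracle for $\phi_s$ can thus simulate the experiment in (c), up to negligible
sampling error, and check the prediction. Replace the oracle by a random
function. The test string $b(0)$ differs from all training strings, except with
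probability ${\rm poly}(k)2^{-k}$, and its label is then a fair coin. A
non-negligible advantage in (c) would therefore distinguish $\phi_s$ from a
random function. \qed

\head{Addressing $Q3$.}
Independent frames describe the shuffling of a long life. Permute at random the
frames of $T$ independent episodes, and let the agent read $M$ of them. Except
with probability at most $M^2/T$, they come from distinct episodes and are
independent with law $\pi$. So (c) holds for literal shuffling when $T$ is
superpolynomial. We claim nothing of the kind for a short video that the agent
can read in full, since it may then match the frames again.

\section{Discussion}
For nondegenerate invertible convolutional environments, we have proved that
motion invariance on one patch determines the entire hierarchy. When the inverse
nonlinearities lie in a known analytic dictionary, one linear problem after
another recovers it. The argument uses the sharp edge of a receptive field and
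the sharing of weights: the first exposes a layer at a single pixel, and the
second extends it to the whole retina. Several restrictions remain.

\begin{itemize}
\item {\em Precision}\\
For fixed $m,D,L,r$, Theorem~\ref{robust} tolerates noise of size
$\varepsilon/{\rm poly}(K)$. In general it needs polynomially many bits, and so
does part (a) of Theorem~\ref{shuffle}. The corner signal passes through a
product of $L$ taps and can be exponentially weak. We have no guarantee for
deep networks under a constant level of sensor noise.

\item {\em Nonlinearities}\\
Theorem~\ref{unique} covers leaky ReLUs with unknown channel mixing. Our
algorithms do not, because these maps do not lie in one finite-dimensional
dictionary.

\item {\em Architecture and tracking}\\
We assumed stride one, a constant number of channels, one-sided zero padding and
correct tracking in every episode. When the number of channels changes, the two
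corner maps in~\eqref{split} need no longer be bijections, and a further
argument is required.

\item {\em Dynamics}\\
We minimize the action~\eqref{A} directly. Whether the fourth-order evolution
of~\cite{BG} reaches the same filters is a separate question.
\end{itemize}

\begin{appendices}
\section{Stability at the corner}\label{stability}
We prove Lemma~\ref{stable}. We use the Remez inequality of Brudnyi and
Ganzburg~\cite{BrG}: if $u$ is a real polynomial of degree at most $k$ on
$\R^b$, $J$ is a convex body and $E\subset J$ has positive volume, then
\begin{equation}\label{remez}
 \sup_{x\in J}|u(x)|\le
 \Bigl(\frac{4b\vol J}{\vol E}\Bigr)^k\sup_{x\in E}|u(x)| .
\end{equation}
By Markov's inequality for derivatives, the coefficients of $u$ are at most
$k^{2k}$ times its supremum on $[-1,1]^b$.

\head{Part (a).}
Write $\sigma=\sigma_\ell$, $\psi=\psi_\ell$, and
\[
 f^\circ=f_p-f_p(0)-\nabla f_p(0)\cdot\psi,\qquad
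 g=f^\circ\circ\sigma,\qquad F=|f^\circ| .
\]
The function $g$ differs from $f_p\circ\sigma$ by an affine function, which does
not affect $\Phi_g$. Moreover $g(0)=0$ and $\nabla g(0)=0$.

Let $Y=\{y:|y|\le K,\ |\sigma(y)|\le K\}$, a set that contains $0$. By (K1), (K2)
and Cramer's rule, the derivatives of $\sigma$ of orders one to three are
$\lesssim1$ wherever $|\sigma|\le2K$. Integrating along segments, we find
$\rho_0\gtrsim1$, with $\rho_0\le1$, such that $|\sigma|\le2K$ within distance
$2\rho_0$ of $Y$. On that neighbourhood the third derivatives of $g$ are
$\lesssim F$.

\medskip\noindent{\em Step 1: $\Phi_g$ is small on a large set.}
The Jacobian determinants of $\alpha_\omega$ and $\beta_\omega$ are products of
at most $2L$ factors of the form $\det W_j[\rr]$ or $1/\det D\psi_j(h)$. Almost
surely $|h|\le K$ in each factor, so these determinants are $\gtrsim1$ in
absolute value. By (K3) and the last paragraph of the proof of
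Lemma~\ref{corner}, the triple has density $\lesssim1$. Almost surely its four
points $y,\tilde y,y+\delta,\tilde y+\delta$ lie in $Y$. Let
$E\subset[-2K,2K]^{3m}$ be the set of triples with this property and with
$|\Phi_g|\le2\zeta$. By~\eqref{square} it has probability at least $1/4$, so
$\vol E\gtrsim1$.

\medskip\noindent{\em Step 2: the Hessian of $g$ is small on a large set.}
Tile $[-2K,2K]^{3m}$ by cubes of side $\rho\le\rho_0$, to be chosen later. No
implied factor below depends on $\rho$. Call a cube {\em dense} if $E$ fills at
least a fraction $\vol E/(2(4K)^{3m})\gtrsim1$ of it. The dense cubes have total
volume at least $\frac12\vol E$.

Take a dense cube $J$, and the quadratic Taylor polynomial of $\Phi_g$ at any
point of $J$. On $E\cap J$ its absolute value is $\lesssim\zeta+F\rho^3$.
By~\eqref{remez} the same holds on $J$. Its second derivatives are therefore
$\lesssim\tau$, where
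\[
 \tau=\zeta\rho^{-2}+F\rho .
\]
But $\partial_{y_i}\partial_{\delta_j}\Phi_g=(\partial_i\partial_jg)(y+\delta)$.
Hence $|\nabla^2g|\lesssim\tau$ on the set $U$ of all sums $y+\delta$ that arise
from dense cubes. By Fubini's theorem,
$\vol U\ge\vol E/(2(4K)^{2m})\gtrsim1$.

\medskip\noindent{\em Step 3: propagation.}
Differentiate $g\circ\psi=f^\circ$ twice and use Cramer's rule. This shows that
the entries of
\[
 H(h)=(\det D\psi(h))^3\,(\nabla^2g)(\psi(h))
\]
are polynomials of degree at most $3mD$. The set $\sigma(U)$ lies in
$[-2K,2K]^m$, where $|\det D\psi|\lesssim1$. So it has volume $\gtrsim1$, and
$|H(h)|\lesssim\tau$ on it. By~\eqref{remez}, $|H(h)|\lesssim\tau$ throughout
$[-2K,2K]^m$. Then (K2) gives $|\nabla^2g|\lesssim\tau$ on the cube
$J_0=[-\rho_0,\rho_0]^m$. Since $g$ and its gradient vanish at $0$, we get
$|g(y)|\lesssim\tau$ on $J_0$.

Thus $|f^\circ(h)|\lesssim\tau$ on $\sigma(J_0)$, a subset of $[-2K,2K]^m$ of
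volume $\gtrsim1$. One more use of~\eqref{remez} bounds the coefficients of
$f^\circ$:
\[
 F\le\Lambda\,(\zeta\rho^{-2}+F\rho),\qquad\Lambda\lesssim1 .
\]
Take the largest admissible side $\rho\le\min(\rho_0,1/(2\Lambda))$. Then
$\rho\gtrsim1$ and $F\le2\Lambda\zeta\rho^{-2}\lesssim\zeta$.

\head{Part (b).}
Let $\nu_0=(W_\ell^\top\mu)(p_{\ell-1})$. For $\ell\ge2$, apply part (a) at
level $\ell-1$ to~\eqref{adjoint}. It gives
$|\nu_0\cdot({\rm id}-\psi_{\ell-1})|\lesssim\zeta$, and (K2) gives
$|\nu_0|\lesssim\zeta$. For $\ell=1$ and $\nu_0\ne0$, the event in the
hypothesis confines $z(0)$ to a $\G_0$-measurable slab. By (K3) its probability
is at most $K^m(2K)^{m-1}\,2\zeta/|\nu_0|$. Again $|\nu_0|\lesssim\zeta$. \qed

\section{Perturbation of the circuit}\label{circuit}
We prove Lemma~\ref{perturb}. For $t=0$ the features are $z(x)=\Theta(C(x))$.
If $C\in Z_\vartheta^X$, then at every step each channel is within $2\vartheta$
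of its Boolean value, which for a gate channel is $0$ until its gate acts.
Indeed, a gate adds an error of at most $\frac12\cdot2\vartheta$ to an initial
error of at most $\vartheta$.

Now run the networks with parameters $t$ and $0$ side by side. Start either from
the same frame in $Z_\vartheta^X$ or, in the opposite direction, from the same
features in $\Theta(Z_\vartheta)^X$. On fields bounded by $2$, and for
$t\le1/2$, each of $\chi^{\pm1}$ and $W^{\pm1}$ changes an entry by at most $8t$.
In total these maps add at most $16Lt$ to the discrepancy of any entry. Each
channel is also modified by at most one map $\Theta_j^{\pm1}$. As long as all
discrepancies are at most $1/100$, this adds at most half of the largest current
discrepancy. By induction over the steps, all discrepancies are at most $32Lt$,
provided that $32Lt\le1/100$. Choose $t=1/{\rm poly}(k)$ so that
\[
 32Lt\le\vartheta-\vartheta',\qquad(1+12t)^{m|X|L}\le4/3 .
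\]
All fields are then within $1/50$ of their Boolean values. This proves the first
assertion.

The same comparison shows that features in $\Theta(Z_{\vartheta'})^X$ are
rendered into $Z_\vartheta^X$. Since $\Theta$ preserves volume, the density of
these features is
\[
 (\vol Z_{\vartheta'})^{-|X|}\le\tfrac43(\vol Z_\vartheta)^{-|X|}.
\]
The filters and the gate maps have determinant one. So, on $Z_\vartheta^X$, the
map from frames to features has Jacobian determinant at most
$(1+12t)^{m|X|L}\le4/3$. Hence $\pi_0\le\frac{16}9\pi\le2\pi$. \qed
\end{appendices}

\end{document}
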